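\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oce}{\mathrm{oce}^{\phi}}
\newcommand{\ocen}{\mathrm{oce}^{\phi}_{n}}

\title{A Short Proof of Concentration for\\ Optimized Certainty Equivalent Risk Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the concentration bound of Ghosh, Prashanth and Jagannathan for the sample average estimator of Optimized Certainty Equivalent (OCE) risk, with a sub-Gaussian loss and a smooth, strongly convex disutility. The proof completes a square and applies one symmetrization lemma twice. It quotes no concentration theorem, needs fewer assumptions, and gives a sharper bound that does not involve the unknown OCE minimizer. The original statement omits a scale factor that is present in its derivation, and we show that it is false without such a factor. Our bound implies the corrected statement for all values of the parameters.
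\end{abstract}

\section{Introduction}

A decision maker who cares about unusually large losses needs a finer summary of a random loss than its mean. The Optimized Certainty Equivalent (OCE) of Ben-Tal and Teboulle \cite{bt86,bt07} is such a summary. One sets aside an amount $\xi$, pays a disutility $\phi(X-\xi)$ on the rest of the loss $X$, and chooses $\xi$ to minimize the expected total. Conditional Value-at-Risk and mean-variance risk both arise in this way.

When only samples of $X$ are available, the natural estimator minimizes the empirical total instead. Ghosh, Prashanth and Jagannathan \cite{gpj} studied this estimator for sub-Gaussian $X$ and smooth, strongly convex $\phi$. Their main result \cite[Theorem 4]{gpj} is a Bernstein-type bound on its error. The proof draws on five appendices. It bounds the displacement of the empirical minimizer, shows through moment estimates that this displacement is sub-Gaussian, and passes to the optimal value with two perturbation lemmas. A separate argument estimates three series to bound an exponential moment of the disutility, converts that bound to a tail bound and then to moment bounds, and invokes Bernstein's inequality.

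\paragraph{Our contributions.}
We prove a stronger bound (Theorem~\ref{thm:main}) in about a page (Appendices~\ref{app:lemma} and~\ref{app:main}). Three choices shorten the argument. First, the empirical objective lies above a parabola, so completing a square bounds its minimum. The empirical minimizer never appears. Second, we expand the disutility around the mean of the loss, where the optimality condition controls the slope. The true minimizer then drops out of all constants. Third, one symmetrization lemma treats both the disutility and its derivative, and it gives the required moment generating function bound directly.

We then compare constants with \cite{gpj}. The statement printed there has lost a factor and fails for Gaussian losses of large variance (Proposition~\ref{prop:necessary}), so it cannot be proved verbatim for all parameters. Corollary~\ref{cor:gpj} gives the corrected statement in full. It also gives the printed statement whenever a scale parameter $\kappa$ is at most one.

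\paragraph{Related work.}
Tail bounds for empirical OCE risk are known for bounded losses \cite{brown,bartl} and for Lipschitz disutilities \cite{pb}. Mean absolute and mean-squared error bounds without strong convexity appear in \cite{bartl,gupte}. These results do not contain the theorem of \cite{gpj}, and the original proof is the only one that we know of.

The devices we use are classical, and their sources are as follows:
(i) The two sample averages that control the error also occur in \cite{gpj}. Working at the true minimizer is common in the analysis of sample average approximation, cf.\ \cite{gjn,milz}.
(ii) Bounding an optimality gap by a squared gradient is the inequality associated with Polyak \cite{polyak}.
(iii) Symmetrization followed by monotonicity of $\cosh$ is used for Lipschitz functions by Kontorovich \cite[proof of Theorem 1]{kont}. An independent copy is also used for the Lipschitz step in \cite{gpj}. Our lemma adds a quadratic term to Kontorovich's argument.
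(iv) We handle that term by the standard introduction of an auxiliary Gaussian variable, cf.\ \cite[Chapter 2]{wain}.
Each of these steps is carried out in full below.

\section{OCE Risk Measure}

\begin{definition}
Given a disutility function $\phi:\R\to\R$, the OCE risk of a random variable $X$ is
\[
\oce(X)=\inf_{\xi\in\R}F(\xi),\qquad\text{where } F(\xi)=\xi+\E[\phi(X-\xi)].
\]
A minimizer of $F$ is written $e^*$.
\end{definition}

For example, $\phi(t)=t+t^2/2$ gives $F(\xi)=\E X+\frac12\E(X-\xi)^2$. In this case $e^*=\E X$, and $\oce(X)=\E X+\frac12\operatorname{Var}(X)$ is a mean-variance risk.

\section{OCE Risk Estimation and Concentration}

\paragraph{The estimator.}
From independent copies $X_1,\dots,X_n$ of $X$, form
\[
\ocen=\inf_{\xi\in\R}\Big\{\xi+\frac1n\sum_{i=1}^n\phi(X_i-\xi)\Big\}.
\]
We analyze this estimator under two assumptions.

\begin{assumption}\label{ass:phi}
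The disutility is differentiable, $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$. That is,
\begin{equation}\label{eq:phi}
\frac{\mu}{2}h^2\le\phi(x+h)-\phi(x)-h\phi'(x)\le\frac L2h^2\qquad\text{for all }x,h\in\R.
\end{equation}
\end{assumption}

\begin{assumption}\label{ass:subg}
The loss is sub-Gaussian with parameter $\sigma>0$. That is, $Y=X-\E X$ satisfies $\E e^{\lambda Y}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$.
\end{assumption}

These are the hypotheses of \cite[Theorem 4]{gpj}, with the condition on $\phi''$ removed. We do not need $\phi$ to be normalized or monotone.

\paragraph{Useful consequences of the assumptions.}
Adding \eqref{eq:phi} for the pairs $(x,h)$ and $(x+h,-h)$ shows that $\phi'$ is $L$-Lipschitz. Expanding Assumption~\ref{ass:subg} at $\lambda=0$ gives $\E Y^2\le\sigma^2$, so $\E|Y|\le\sigma$. Taking expectations in \eqref{eq:phi} shows that $F$ is finite, strongly convex and differentiable, with $F'(\xi)=1-\E\phi'(X-\xi)$. Thus $e^*$ exists, is unique, and satisfies
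\begin{equation}\label{eq:foc}
\E\phi'(X-e^*)=1.
\end{equation}

\paragraph{Bounds for OCE risk estimation.}
Write $Y_i=X_i-\E X$. The following lemma is the only probabilistic estimate in the proof.

\begin{lemma}\label{lem:sym}
Suppose Assumption~\ref{ass:subg} holds. Let $a>0$ and $b\ge0$, and let $f:\R\to\R$ be continuous with
\[
|f(x)-f(y)|\le a|x-y|+\frac b2(x^2+y^2)\qquad\text{for all }x,y\in\R.
\]
Put $v=8(a^2\sigma^2+b^2\sigma^4)$ and $c=4b\sigma^2$. Then, for every $t>0$,
\[
\PP\Big[\Big|\frac1n\sum_{i=1}^nf(Y_i)-\E f(Y)\Big|\ge t\Big]\le2\exp\Big(-\frac{nt^2}{2(v+ct)}\Big).
\]
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:lemma}.
\end{proof}

Applying the lemma once to the disutility and once to its derivative gives the main bound.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:phi} and~\ref{ass:subg} hold, and put $s=\sqrt{\sigma^2+L^2\sigma^4}$. Then, for every $n\ge1$ and $\epsilon>0$,
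\begin{equation}\label{eq:main}
\PP\big[|\ocen-\oce(X)|>\epsilon\big]\le
2\exp\Big(-\frac{n\epsilon^2}{192s^2+16L\sigma^2\epsilon}\Big)
+2\exp\Big(-\frac{\mu n\epsilon}{16L^2\sigma^2}\Big).
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Let $\delta\in(0,1)$ and $\ell=\log(4/\delta)/n$. The choice $\epsilon=14s\sqrt\ell+16L^2\sigma^2\ell/\mu$ satisfies $\epsilon^2\ge(192s^2+16L\sigma^2\epsilon)\ell$ and $\mu\epsilon\ge16L^2\sigma^2\ell$. Hence, with probability at least $1-\delta$,
\[
|\ocen-\oce(X)|\le14s\sqrt{\frac{\log(4/\delta)}{n}}+\frac{16L^2\sigma^2\log(4/\delta)}{\mu n}.
\]
This width can be computed from $\mu$, $L$ and $\sigma$. The width in \cite{gpj} depends on $e^*$, which its authors point out as an obstacle to confidence-bound bandit algorithms.
\end{remark}

\paragraph{Bounds with the original constants.}
The rest of this section translates Theorem~\ref{thm:main} into the notation of \cite{gpj}. Let
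\[
\kappa=\max\{L\sigma^2,\ \sigma|Le^*-1|\}.
\]
The constants in \cite[Theorem 4]{gpj} are then
\[
c_0=\frac1{12\kappa},\qquad c_2=\frac1{24\kappa},\qquad C_1=2\big(4+\exp(u)-u\big),
\quad\text{where } u=3c_0\Big|\frac{L(e^*)^2}{2}-e^*\Big|.
\]
For $M>0$, consider the inequality
\begin{equation}\label{eq:gpj}
\PP\big[|\ocen-\oce(X)|>\epsilon\big]\le
2\exp\Big(-\frac{c_2n\epsilon^2}{4(4MC_1+\epsilon)}\Big)
+2\exp\Big(-\frac{\mu^2n\epsilon}{24L^3\sigma^2}\Big),
\end{equation}
which becomes stronger as $M$ decreases. It is printed in \cite{gpj} with $M=1$. However, the proof of Lemma~1 there arrives at Bernstein's condition with variance parameter $2C_1/c_2^2$ and scale parameter $1/c_2$. Bernstein's inequality with these parameters, at level $\epsilon/2$, gives the first term of \eqref{eq:gpj} with $M=1/c_2=24\kappa$. We call this version the corrected statement.

\begin{corollary}\label{cor:gpj}
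Under Assumptions~\ref{ass:phi} and~\ref{ass:subg}, inequality \eqref{eq:gpj} holds for all $n\ge1$, $\epsilon>0$ and $M\ge\kappa$. In particular, the corrected statement always holds, and the printed statement holds whenever $\kappa\le1$.
\end{corollary}
\begin{proof}
The proof is in Appendix~\ref{app:cor}.
\end{proof}

In general $M$ must be at least of order $\kappa$. The example below satisfies all four assumptions of \cite[Theorem 4]{gpj}, and its disutility is the one used in that paper's experiments.

\begin{proposition}\label{prop:necessary}
Let $\phi(t)=t+t^2/2$, $\mu=L=1$ and $X\sim\mathcal N(0,\sigma^2)$ with $\sigma\ge1$, so that $\kappa=\sigma^2$. If \eqref{eq:gpj} holds for all $n$ and $\epsilon$, then $M\ge\kappa/3840$. In particular, it fails for $M=1$ when $\sigma\ge62$.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:prop}.
\end{proof}

\section{Conclusions and future work}

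Concentration of empirical OCE risk for a smooth, strongly convex disutility follows from a completed square and one symmetrization lemma. The resulting bound implies the corrected theorem of \cite{gpj} and depends only on $\mu$, $L$ and $\sigma$. Apart from ensuring that $e^*$ exists, strong convexity is used only to bound the estimator from below. An equally short treatment of that step without strong convexity would extend the proof to examples such as monotone mean-variance risk.

\appendix

\section{Proof of Lemma~\ref{lem:sym}}\label{app:lemma}

\begin{proof}
Let $G$ be a standard normal variable independent of $Y$. Integrating first over $G$, or first over $Y$, gives
\[
\E e^{Y^2/(4\sigma^2)}=\E e^{GY/(\sqrt2\sigma)}\le\E e^{G^2/4}=\sqrt2.
\]
So if $Y'$ is an independent copy of $Y$, then $Q=(Y^2+Y'^2)/(4\sigma^2)$ satisfies $\E e^Q\le2$.

The variable $D=f(Y)-f(Y')$ is symmetric, and $|D|\le\frac12\big(2a|Y-Y'|+cQ\big)$ by hypothesis. Apply Jensen's inequality in $Y'$, and then use that $\cosh$ is even, convex and increasing on $[0,\infty)$:
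\[
\E e^{\lambda(f(Y)-\E f(Y))}\le\E e^{\lambda D}=\E\cosh(\lambda D)
\le\tfrac12\E\cosh\big(2\lambda a(Y-Y')\big)+\tfrac12\E\cosh(\lambda cQ).
\]
The first expectation on the right is at most $e^{4\lambda^2a^2\sigma^2}$ by Assumption~\ref{ass:subg}. For $|\lambda|c\le1$, the power series of $\cosh$ gives
\[
\cosh(\lambda cQ)-1\le\lambda^2c^2(\cosh Q-1)\le\tfrac12\lambda^2c^2(e^Q-1),
\]
so the second expectation is at most $1+\lambda^2c^2/2$. Therefore
\[
\E e^{\lambda(f(Y)-\E f(Y))}\le e^{4\lambda^2a^2\sigma^2}\big(1+\lambda^2c^2/4\big)\le e^{v\lambda^2/2}
\qquad\text{whenever }|\lambda|c\le1.
\]
Take $\lambda=t/(v+ct)$, so that $\lambda c\le1$ and $\lambda v\le t$. By independence and Markov's inequality, applied with $\pm\lambda$, each of the two tails has probability at most $e^{-n\lambda t+nv\lambda^2/2}\le e^{-n\lambda t/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

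\begin{proof}
Let $g(y)=\phi(y+\E X-e^*)$. Then $g$ satisfies \eqref{eq:phi}, and $\E g'(Y)=1$ by \eqref{eq:foc}. Define the centered averages
\[
A_n=\frac1n\sum_{i=1}^ng(Y_i)-\E g(Y),\qquad B_n=\frac1n\sum_{i=1}^ng'(Y_i)-1.
\]
Substituting $\xi=e^*-h$ in the definition of the estimator gives
\[
\ocen-\oce(X)=\inf_{h\in\R}\Big\{\frac1n\sum_{i=1}^ng(Y_i+h)-h-\E g(Y)\Big\}.
\]
The expression in braces equals $A_n$ at $h=0$. By strong convexity it is at least $A_n+hB_n+\mu h^2/2$ for every $h$. Completing the square, we obtain
\[
A_n-\frac{B_n^2}{2\mu}\le\ocen-\oce(X)\le A_n.
\]
An error larger than $\epsilon$ therefore requires $|A_n|>\epsilon/2$ or $|B_n|>\sqrt{\mu\epsilon}$.

Since $g'$ is $L$-Lipschitz, Lemma~\ref{lem:sym} applies to $g'$ with $a=L$ and $b=0$. Here $v=8L^2\sigma^2$ and $c=0$, and the choice $t=\sqrt{\mu\epsilon}$ gives the second term of \eqref{eq:main}.

Next, $|g'(0)-1|=|\E[g'(0)-g'(Y)]|\le L\sigma$, and $|g(x)-g(0)-xg'(0)|\le Lx^2/2$ by \eqref{eq:phi}. Hence
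\[
|g(x)-g(y)|\le(1+L\sigma)|x-y|+\frac L2(x^2+y^2),
\]
and Lemma~\ref{lem:sym} applies to $g$ with $a=1+L\sigma$ and $b=L$. Here $v\le8(2\sigma^2+3L^2\sigma^4)\le24s^2$ and $c=4L\sigma^2$, and the choice $t=\epsilon/2$ gives the first term of \eqref{eq:main}.
\end{proof}

\section{Proof of Corollary~\ref{cor:gpj}}\label{app:cor}

\begin{proof}
We compare \eqref{eq:main} with \eqref{eq:gpj} term by term. For the second terms, $\mu\le L$ gives $\mu/(16L^2)\ge\mu^2/(24L^3)$.

For the first terms, let $q=L(e^*)^2/2-e^*$, so that $|q|=4\kappa u$. Multiplying the identity $1=(Le^*-1)^2-2Lq$ by $\sigma^2$ gives $\sigma^2\le\kappa^2(1+8u)$. Since $C_1\ge10+u^2\ge1+4u$, it follows that $s^2\le\kappa^2(2+8u)\le2\kappa^2C_1$. Thus, for $M\ge\kappa$,
\[
192s^2+16L\sigma^2\epsilon\le384\kappa^2C_1+16\kappa\epsilon\le96\kappa(4MC_1+\epsilon)=\frac{4(4MC_1+\epsilon)}{c_2}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:necessary}}\label{app:prop}

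\begin{proof}
Here $e^*=0$, $C_1=10$ and $c_2=1/(24\sigma^2)$. With $\bar X_n$ denoting the sample mean,
\[
\ocen-\oce(X)=\frac1n\sum_{i=1}^n\Big(X_i+\frac{X_i^2-\sigma^2}{2}\Big)-\frac{\bar X_n^2}{2}.
\]
Since $\sqrt n\,\bar X_n^2\to0$ in probability, the central limit theorem shows that $\sqrt n\,(\ocen-\oce(X))$ converges in distribution to $\tau G$, where $G$ is standard normal and $\tau^2=\sigma^2+\sigma^4/2$. Fix $z>0$, put $\epsilon=z/\sqrt n$ in \eqref{eq:gpj}, and let $n\to\infty$. The second term vanishes, leaving
\[
\PP[\tau|G|>z]\le2\exp\Big(-\frac{z^2}{3840M\sigma^2}\Big).
\]
As $z\to\infty$, the logarithm of the left side is asymptotic to $-z^2/(2\tau^2)$. Hence $3840M\sigma^2\ge2\tau^2\ge\sigma^4$, which gives $M\ge\kappa/3840$. The last assertion follows from $62^2>3840$.
\end{proof}

\end{document}
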